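# Nested Anchor PCA: The Price of Keeping Every Invariant Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) returns one ordered basis that serves every target rank. Anchor PCA, a recent method for data from several domains, has to be refitted for each rank $k$. Its hard-constrained version contains the invariant subspace shared by the domains' top-$k$ eigenspaces, and it minimizes the disagreement with these eigenspaces. We ask whether one ordered basis can do both at all ranks, losing only a constant factor in disagreement. The answer is no. With $E$ domains, the best possible factor is exactly $E$, which is also attained by discarding all domains but one. In dimension $p$, it lies between $\log^2p/\log\log p$ and $\log^2p$, up to constants. The obstruction disappears if $\varepsilon$ spare components are allowed per non-invariant direction: the best factor becomes $1/\varepsilon+O(1)$, independently of $E$ and $p$. We also construct, for any finite penalty, a basis whose worst-case reconstruction error is within a factor $3+2\sqrt2$ of the minimax value at every rank.

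## 1 Introduction

The subspaces produced by PCA are nested. One can therefore interpret individual components, store a single embedding, and choose the rank afterwards. Many variants of PCA lose this property [1].

Anchor PCA, introduced by Seiter, Fries, von Kügelgen and Peters [2], is such a variant. It balances pooled explained variance against agreement with the top-$k$ eigenspaces of several domains. Its hard-constrained version, AnchorPCA$_\infty$, maximizes agreement and contains the intersection $\mathcal S_\star(k)$ of these eigenspaces. The rank thus enters the objective itself, and the solutions at two ranks can be orthogonal (§1.2). The ordering convention of [2] sorts directions within one solution, but does not relate different ranks.

The invariant subspaces, on the other hand, are nested: $\mathcal S_\star(1)\subseteq\mathcal S_\star(2)\subseteq\cdots$. This suggests looking for one ordered basis whose first $k$ vectors span a space that contains $\mathcal S_\star(k)$ and has nearly optimal agreement, for every $k$. At a single rank these goals never conflict, because optimal agreement implies containment.

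We prove that they do conflict across ranks, and we quantify the conflict. First, exact containment costs a factor $E$ in the worst case over $p$, and a factor $(\log p)^{2+o(1)}$ in the worst case over $E$ (Theorem 3.1). Second, allowing spare components makes the factor independent of both $E$ and $p$. We determine this trade-off up to an additive constant (Theorem 3.2). Third, the minimax reconstruction guarantee of [2] holds for a single basis at all ranks, up to a universal constant (Theorem 4.1). Existing methods for nested subspaces add components greedily or optimize one aggregate over ranks [1, 3, 4]. To our knowledge, they give no such guarantee at each rank.

The rest of this section fixes notation and gives an example. Section 2 formalizes the problem, §3 and §4 state the results, and §5 gives the algorithm. Related work is in Appendix A and the proofs are in Appendix B.

### 1.1 Setting and notation

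An *instance* consists of covariance matrices $\Sigma_1,\dots,\Sigma_E$ on $\mathbb R^p$, each with a fixed orthonormal eigenbasis ordered by non-increasing eigenvalue. Let $\Pi_k^{(e)}$ project onto the first $k$ eigenvectors of domain $e$. Writing $\operatorname{avg}_e$ for the average over domains, put

$$\overline\Sigma=\operatorname{avg}_e\Sigma_e,\qquad \overline\Pi_k=\operatorname{avg}_e\Pi_k^{(e)},\qquad \mathcal S_\star(k)=\bigcap_e\operatorname{Im}\Pi_k^{(e)},\qquad m_k=\dim\mathcal S_\star(k).$$

All projectors are orthogonal, and $\Pi_V$ projects onto the subspace $V$. We write $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for the eigenvalues of $M$, and $M^+$ for its pseudoinverse.

The *disagreement* of a rank-$k$ projector $P$ and its minimum are

$$\mathcal D_k(P)=\tfrac12\operatorname{avg}_e\|P-\Pi_k^{(e)}\|_{\mathrm F}^2=\operatorname{Tr}\big(\overline\Pi_k(I-P)\big),\qquad \mathcal D_k^\star=\sum_{i>k}\lambda_i(\overline\Pi_k).$$

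Every rank-$k$ AnchorPCA$_\infty$ solution attains $\mathcal D_k^\star$ and contains $\mathcal S_\star(k)$ [2, Thm. 3.1]. We study the following question.

> How much disagreement must one ordered basis accept in order to contain the invariant subspace at every rank?

### 1.2 Motivating example

Let $p\ge3$, let $x,y_1,\dots,y_{p-1}$ be an orthonormal basis, and take two domains for each $i$. One ranks $x$ first and $y_i$ last, and the other ranks $y_i$ first and $x$ last. Then

$$\overline\Pi_1=I-\overline\Pi_{p-1}=\tfrac12xx^\top+\tfrac1{2(p-1)}\sum_iy_iy_i^\top .$$

At rank $1$, AnchorPCA$_\infty$ keeps only $x$. At rank $p-1$, it discards only $x$. Both optimal values equal $1/2$.

For an orthonormal basis with first vector $u$ and last vector $v$, the disagreements at these two ranks sum to

$$2-u^\top\overline\Pi_1u-v^\top\overline\Pi_1v\ \ge\ \tfrac32-\tfrac1{2(p-1)} .$$

So no basis is optimal at both ranks, and no factor below $3/2$ can be guaranteed in general, even if invariant subspaces are ignored.

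## 2 Invariant flags and Nested Anchor PCA

### 2.1 Invariant flags

A *flag* is a sequence of projectors $P_0\preceq\cdots\preceq P_p$ with $\operatorname{rank}P_k=k$. It is the same as an ordered orthonormal basis, up to signs.

**Definition 2.1 (Near-optimal and invariant flags).** Let $\kappa\ge1$ and $\varepsilon\ge0$. A flag is *$\kappa$-optimal* if $\mathcal D_k(P_k)\le\kappa\,\mathcal D_k^\star$ for all $k$. It is *$\varepsilon$-invariant* if, for all $k$,

$$\mathcal S_\star(k)\subseteq\operatorname{Im}P_{k'},\qquad k'=\min\{p,\ k+\lfloor\varepsilon(k-m_k)\rfloor\}.$$

A $0$-invariant flag is called *invariant*.

**Definition 2.2 (Price of invariance).** Let $\kappa(E,p)$ be the infimum of all $\kappa$ such that every instance in $\mathbb R^p$ with at most $E$ domains has an invariant, $\kappa$-optimal flag. For $\varepsilon>0$, let $\kappa_\varepsilon$ be the infimum of all $\kappa$ such that every instance, of any size, has an $\varepsilon$-invariant, $\kappa$-optimal flag.

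### 2.2 Formulation through discarded directions

It is convenient to read all bases from the end. For $j=p-k$, put

$$N_j=I-P_k,\qquad U_j^{(e)}=I-\Pi_k^{(e)},\qquad B_j=\operatorname{avg}_eU_j^{(e)} .$$

Then $N$ and the $U^{(e)}$ are flags, $0=B_0\preceq\cdots\preceq B_p=I$, and $\operatorname{Tr}B_j=j$. Any $E$ flags $U^{(e)}$ arise from positive definite covariances with simple spectra. The disagreement and its minimum become

$$d_j(N_j)=\operatorname{Tr}\big(B_j(I-N_j)\big)=\operatorname{Tr}\big(N_j(I-B_j)\big),\qquad d_j^\star=\sum_{i>j}\lambda_i(B_j)=\sum_{i\le j}\big(1-\lambda_i(B_j)\big).\tag{1}$$

Since $\ker B_j=\mathcal S_\star(k)$, being $\varepsilon$-invariant means that, for all $j$,

$$\operatorname{Im}N_i\subseteq\operatorname{Im}B_j\quad\text{whenever}\quad 0\le i\le j-\lfloor\varepsilon(\operatorname{rank}B_j-j)\rfloor.\tag{2}$$

We apply the terms of Definition 2.1 to $N$ in this sense.

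## 3 Recovery guarantees

We first require every invariant subspace to be recovered at its own rank.

**Theorem 3.1 (Exact recovery at all ranks).**

(i) The PCA flag of any single domain is invariant and $E$-optimal. This factor cannot be improved:
$$\sup_p\kappa(E,p)=E .$$

(ii) There are universal constants $c,C>0$ such that, for all $E\ge1$ and $p\ge16$,
$$c\,\min\Big\{E,\ \frac{\log^2p}{\log\log p}\Big\}\ \le\ \kappa(E,p)\ \le\ \min\{E,\ C\log^2p\}.$$

By part (i), a nested method that keeps all invariant subspaces has no better worst-case guarantee, in terms of $E$, than one that ignores $E-1$ domains.

For intuition, suppose that the last eigenvectors of the $E$ domains are orthogonal. Invariance forces the last vector of the basis into their span, where all choices are equally good at rank $p-1$. We tilt the domains slightly, so that each possible choice is penalized at some other rank at which the domains almost agree. This takes exponentially many ranks and gives a lower bound of order $\log p$. The second logarithm in (ii) comes from arranging such forced choices on a tree, so that they accumulate.

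A few spare components remove the dependence on both $E$ and $p$.

**Theorem 3.2 (Recovery with spare components).** For every $\varepsilon\in(0,1]$,
$$\frac1\varepsilon+1\ \le\ \kappa_\varepsilon\ \le\ \frac1\varepsilon+2+\varepsilon .$$
Algorithm 1 computes a flag that satisfies the upper bound.

In particular, every instance has a basis that is within a factor $4$ of AnchorPCA$_\infty$ at every rank, and whose first $\min\{p,2k-m_k\}$ vectors span a space containing $\mathcal S_\star(k)$.

## 4 Near-optimal reconstruction under perturbations

Fix a finite penalty $\lambda\ge0$, and allow each covariance to be inflated to $\Sigma_e+\Delta_e$ with $0\preceq\Delta_e\preceq2E\lambda\Pi_k^{(e)}$. By [2, §4], the worst-case average reconstruction error of a rank-$k$ projector $P$ is

$$\mathcal R_k^\lambda(P)=\operatorname{Tr}\big((\overline\Sigma+2E\lambda\overline\Pi_k)(I-P)\big),$$

and its minimizers are the AnchorPCA$_\lambda$ solutions. Although the set of perturbations changes with $k$, one basis protects against all of these sets.

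**Theorem 4.1 (Robust reconstruction at all ranks).** For every instance and every $\lambda\in[0,\infty)$, there is a flag with
$$\mathcal R_k^\lambda(P_k)\le(3+2\sqrt2)\min_{\operatorname{rank}P=k}\mathcal R_k^\lambda(P)\qquad\text{for all }k .$$

No eigengap or commutativity assumption is needed.

## 5 Learning methods for Nested Anchor PCA

Our constructions turn an increasing sequence of matrices into a flag. The leading eigenspaces of these matrices need not be nested. However, the weaker property $\tau\Pi_V\preceq M$ persists when $M$ increases, and a subspace $V$ with this property can always be enlarged to the dimension of the leading eigenspace.

**Algorithm 1 (Nested thresholding).**

*Input:* $\tau>0$ and $0\preceq M_0\preceq\cdots\preceq M_p$ with $M_p\succeq\tau I$.

Start with $V=\{0\}$ and an empty list of vectors. For $j=0,\dots,p$:

1. Let $\mathcal H$ be the span of the eigenvectors of $M_j$ with eigenvalue at least $\tau$.
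2. Let $\mathcal K=\{x\in\mathcal H:\Pi_V(I-\tau M_j^+)x=0\}$, and replace $V$ by $V+\mathcal K$.
3. Append vectors to the list so that it is an orthonormal basis of $V$.

*Output:* the flag of the resulting ordered basis.

**Choosing the input.** For Theorem 3.2, take $M_j=B_j$ and $\tau=\varepsilon/(1+\varepsilon)$. The output is the reversed flag $N$.

For Theorem 4.1 with $\lambda>0$, put $\Psi=\overline\Sigma/(2E\lambda)$ and $\tau=\sqrt2-1$. Let $\Psi'$ be $\Psi$ with its eigenvalues capped at $\tau$, and take $M_k=\Psi'+\overline\Pi_k$. In round $0$, append eigenvectors of $\Psi$ in order of non-increasing eigenvalue. The output is $P$.

**Finite samples.** Suppose that $\widehat P$ is $\kappa$-optimal for estimated projectors $\widehat\Pi_k^{(e)}$, and put $\zeta_k^2=\frac12\operatorname{avg}_e\|\widehat\Pi_k^{(e)}-\Pi_k^{(e)}\|_{\mathrm F}^2$. By the triangle inequality, $\sqrt{\mathcal D_k}$ and its empirical version differ by at most $\zeta_k$ at every projector. Hence

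$$\sqrt{\mathcal D_k(\widehat P_k)}\le\sqrt{\kappa\mathcal D_k^\star}+(1+\sqrt\kappa)\,\zeta_k .$$

Poorly estimated eigenspaces at other ranks therefore do not affect the disagreement bound at rank $k$.

## 6 Discussion and future work

The robustness guarantee of Anchor PCA extends to a single ordered basis at a constant cost. Combining near-optimal agreement with exact recovery has an unbounded cost, unless spare components are allowed.

Our bounds concern relative error, and the lower bounds in §3 use ranks at which the optimal disagreement is very small. Two gaps remain. Theorem 3.1(ii) leaves a factor $\log\log p$, and its constant $C$ is large. Without any invariance requirement, we only know that the best factor for disagreement lies in $[3/2,4]$.

## A Further related work

**Nested dimension reduction.** Szwagier and Pennec [1] enforce nestedness by optimizing a single objective over flags, and Mankovich and Birdal [4] average flags in a chordal metric. Matakos et al. [3] construct nested components sequentially for a min-max fairness objective. We instead compare with the optimum at each rank separately. This benchmark is taken from incremental approximation, as in [5].

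**Rank aggregation and rounding.** If all domains order the same eigenbasis, their flags are rankings. Algorithm 1 with $M_j=B_j$ and $\tau=1/2$ then amounts to sorting by median rank, for which constant-factor guarantees are known [6]. In the noncommutative setting, de la Salle [7] rounds positive operators that sum to the identity to orthogonal projectors. His bound controls the sum of the individual errors. Our problem requires a relative bound for every partial sum, together with the range constraints (2).

**Proof techniques.** Lemma B.1 rests on the classical fact that all maximal nonnegative subspaces of a quadratic form have the same dimension [8]. Its use here was suggested by the indefinite-metric approach to interpolation and Hankel-norm approximation for triangular matrices [9, 10]. Randomized rounding under many quadratic constraints, and its logarithmic loss, go back to [11]. The dyadic decomposition of prefixes in §B.5 is the standard Rademacher–Menshov device. The upper bound in Theorem 3.1(i) is Samuelson's inequality [12].

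## B Proofs

### B.1 Intermediate results

Let $F$ be the output of Algorithm 1, and let $r_j$ be the number of eigenvalues of $M_j$ that are at least $\tau$.

**Lemma B.1 (Extension).** After round $j$, we have $\dim V=r_j$ and $\tau\Pi_V\preceq M_j$. Hence $\tau F_i\preceq M_j$ for all $i\le r_j$.

*Proof.* Write $M=M_j$ and $q(x,y)=x^\top(I-\tau M^+)y$. If $W$ has orthonormal columns, then $\tau WW^\top\preceq M$ holds exactly when $\operatorname{Im}W\subseteq\operatorname{Im}M$ and $\tau\|(M^+)^{1/2}W\|_{\mathrm{op}}^2\le1$. Thus $\tau\Pi_V\preceq M$ holds exactly when $V\subseteq\operatorname{Im}M$ and $q$ is nonnegative on $V$.

By induction and monotonicity, this is true of the space $V$ at the start of the round. The form $q$ is nonnegative on $\mathcal K\subseteq\mathcal H$, and $q(V,\mathcal K)=0$. So it is also true of $V+\mathcal K$. By Courant–Fischer, $\dim(V+\mathcal K)\le r_j$.

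Any $x\in V\cap\mathcal K$ has $q(x,x)=0$. Since $I-\tau M^+$ preserves $\mathcal H$ and is positive semidefinite there, $(I-\tau M^+)x=0$. The definition of $\mathcal K$ therefore imposes at most $\dim V-\dim(V\cap\mathcal K)$ independent linear conditions on $\mathcal H$. This gives $\dim(V+\mathcal K)\ge r_j$. ∎

**Lemma B.2 (Residual bound).** Let $0<\tau\le\beta$, and let $P$ be a rank-$r$ projector with $\tau P\preceq M\preceq\beta I$. Then
$$\operatorname{Tr}\big(M(I-P)\big)\le\frac\beta\tau\sum_{i>r}\lambda_i(M).$$

*Proof.* Assume $0<r<p$, as the other cases are trivial. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the compression of $M$ to $\ker P$, and let $X_i$ be the span of its first $i$ eigenvectors.

Every unit vector $y\in\operatorname{Im}P\oplus X_i$ lies in a plane spanned by unit vectors $v\in\operatorname{Im}P$ and $x\in X_i$. The compression of $M$ to this plane satisfies

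$$\begin{pmatrix}a&b\\b&c\end{pmatrix}\succeq\begin{pmatrix}\tau&0\\0&0\end{pmatrix},\qquad\text{so}\qquad ac-b^2\ge\tau c\ge\tau\mu_i .$$

Its larger eigenvalue is at most $\beta$, so $y^\top My\ge\tau\mu_i/\beta$. Courant–Fischer gives $\lambda_{r+i}(M)\ge\tau\mu_i/\beta$. Summing over $i$ proves the claim. ∎

**Proposition B.3 (Guarantee for Algorithm 1).** Let $\tau<1$. Suppose that $A_j\preceq M_j\preceq\beta I$ for a matrix $0\preceq A_j\preceq I$ of trace $j$. Then
$$\operatorname{Tr}\big(M_j(I-F_j)\big)\le\frac{\beta}{\tau(1-\tau)}\sum_{i>j}\lambda_i(M_j).$$
If $r_j\ge j$, the factor improves to $\beta/\tau$.

*Proof.* If $r_j\ge j$, combine Lemmas B.1 and B.2. Otherwise put $T=\sum_{i>r_j}\lambda_i(M_j)$. Since $F_j\succeq F_{r_j}$, the same lemmas bound the left-hand side by $\beta T/\tau$. Moreover, $T\ge\sum_{i>r_j}\lambda_i(A_j)\ge j-r_j$. Hence
$$\sum_{i>j}\lambda_i(M_j)\ge T-\tau(j-r_j)\ge(1-\tau)T.\qquad∎$$

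**The tilted instance.** The lower bounds of §3 use the following construction, in the notation of §2.2. Start from flags $U^{(e)}$ on $\mathbb R^h$ and a number $b\in(0,1)$. A *test* is a pair $(j,\theta)$, where $\theta$ is a unit vector with $B_j\theta=b\theta$.

Given tests $(j_t,\theta_t)$ for $t=1,\dots,T$, and $\eta\in(0,1)$, add new orthonormal directions $y_1,\dots,y_T$. Put

$$\theta_{t,e}=U^{(e)}_{j_t}\theta_t,\qquad \iota_e(x)=x+\sum_{t=1}^T\eta^t\langle\theta_{t,e},x\rangle\,y_t\quad(x\in\mathbb R^h).$$

Define flags $\widetilde U^{(e)}$ on $\mathbb R^{h+T}$, with averages $\widetilde B_j$, by

$$\operatorname{Im}\widetilde U_j^{(e)}=\iota_e\big(\operatorname{Im}U_j^{(e)}\big)\quad(j\le h),\qquad \operatorname{Im}\widetilde U_{h+t}^{(e)}=\iota_e(\mathbb R^h)+\operatorname{span}(y_1,\dots,y_t).$$

For $x\in\operatorname{Im}U^{(e)}_{j_t}$, we have $\langle\theta_{t,e},x\rangle=\langle\theta_t,x\rangle$. Therefore

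$$y_t-\eta^t\theta_t\ \perp\ \operatorname{Im}\widetilde B_{j_t}.\tag{3}$$

**Lemma B.4 (Tests).** Let $J$ be a set of pairs $(i,j)$ with $i\le j\le h$. Suppose that, for every $\eta$, the tilted instance has a $\kappa$-optimal flag $N^\eta$ with $\operatorname{Im}N_i^\eta\subseteq\operatorname{Im}\widetilde B_j$ for all $(i,j)\in J$. Then there is a flag $N$ on $\mathbb R^h$ such that

$$\operatorname{Im}N_i\subseteq\operatorname{Im}B_j\ \text{ for }(i,j)\in J,\qquad \|N_i\theta_t\|^2\le\kappa b\ \text{ whenever }(i,j_t)\in J.$$

*Proof.* **Step 1: the optimum at level $l=h+t-1$.** For $u\ge t$, the vector $n_{u,e}=y_u-\eta^u\theta_{u,e}$ is orthogonal to $\operatorname{Im}\widetilde U_l^{(e)}$. Write

$$n_{t,e}=\bar n-\eta^t\xi_e,\qquad \bar n=y_t-\eta^tb\theta_t,\qquad \xi_e=\theta_{t,e}-b\theta_t .$$

Then $\operatorname{avg}_e\xi_e=0$ and $\operatorname{avg}_e\|\xi_e\|^2=b(1-b)$. Also, $\|\widetilde U_l^{(e)}\bar n\|\le\eta^t\|\xi_e\|$, and $\|\widetilde U_l^{(e)}y_u\|\le\eta^u$ for $u>t$.

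The vectors $\bar n,y_{t+1},\dots,y_T$ are orthogonal and have norm at least one. Evaluating (1) at the projector onto their orthogonal complement gives

$$d_l^\star\le\eta^{2t}\big(b(1-b)+T\eta^2\big).\tag{4}$$

**Step 2: a limit flag.** By compactness, $N^\eta$ converges to a flag $N$ along some sequence $\eta\to0$. By (4), $d_l(N_l^\eta)\to0$. So $N_l$ is the common limit of the $\widetilde U_l^{(e)}$, which projects onto $\mathbb R^h\oplus\operatorname{span}(y_1,\dots,y_{t-1})$.

Taking $t=1$ shows that $N_0,\dots,N_h$ is a flag on $\mathbb R^h$. For $j\le h$, we have $\operatorname{Im}\widetilde B_j\subseteq\operatorname{Im}B_j\oplus\operatorname{span}(y_1,\dots,y_T)$. The claimed inclusions follow in the limit.

**Step 3: the cost of a test.** Let $(i,j_t)\in J$. By (3), $N_i^\eta\bar n=\eta^t(1-b)N_i^\eta\theta_t$. Since $I-\widetilde U_l^{(e)}\succeq n_{t,e}n_{t,e}^\top/(1+\eta^2)$ and $N_l^\eta\succeq N_i^\eta$,

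$$(1+\eta^2)\,d_l(N_l^\eta)\ \ge\ \operatorname{avg}_e\|N_l^\eta n_{t,e}\|^2\ \ge\ \eta^{2t}\Big((1-b)^2\|N_i^\eta\theta_t\|^2+\operatorname{avg}_e\|N_l^\eta\xi_e\|^2\Big).$$

Compare this with (4), divide by $\eta^{2t}$, and pass to the limit. With $a=\|N_i\theta_t\|^2\le1$, we obtain
$$\kappa b(1-b)\ge(1-b)^2a+b(1-b)\ge(1-b)a.\qquad∎$$

### B.2 Proof of Theorem 3.2

**Upper bound.** Run Algorithm 1 as in §5. Proposition B.3 with $A_j=B_j$ and $\beta=1$ gives the factor $1/(\tau(1-\tau))=1/\varepsilon+2+\varepsilon$.

By Lemma B.1, $\operatorname{Im}N_{r_j}\subseteq\operatorname{Im}B_j$. Furthermore, $j=\operatorname{Tr}B_j\le r_j+\tau(\operatorname{rank}B_j-r_j)$, which rearranges to $j-r_j\le\varepsilon(\operatorname{rank}B_j-j)$. Since $j-r_j$ is an integer, (2) holds.

**Lower bound.** This argument also applies to $\varepsilon=0$. Take integers with $\varepsilon(D-j)<j<D$. Let the $D$ domains order the coordinates of $\mathbb R^D$ by the $D$ cyclic shifts, so that $B_j=(j/D)I$.

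Fix $\delta\in(0,1)$. Choose finitely many tests $(j,\theta_t)$, with $b=j/D$, such that every unit vector $x$ has $\langle x,\theta_t\rangle^2\ge1-\delta$ for some $t$.

All tests have level $j$, so (3) gives $\operatorname{rank}\widetilde B_j\le D$. By (2), every $\varepsilon$-invariant flag of the tilted instance satisfies $\operatorname{Im}N_1\subseteq\operatorname{Im}\widetilde B_j$. If for every $\eta$ one such flag is $\kappa$-optimal, then Lemma B.4 with $J=\{(1,j)\}$ gives

$$\kappa\ge(1-\delta)D/j.\tag{5}$$

Letting $\delta\to0$ and $j/D\downarrow\varepsilon/(1+\varepsilon)$ proves $\kappa_\varepsilon\ge1+1/\varepsilon$. ∎

### B.3 Proof of Theorem 3.1(i)

The flag of domain $1$ is invariant by definition. Put $Y_e=\Pi_k^{(e)}-\overline\Pi_k$ and $v=\frac12\operatorname{avg}_e\|Y_e\|_{\mathrm F}^2$. Then $\mathcal D_k(P)=v+\frac12\|P-\overline\Pi_k\|_{\mathrm F}^2$, so $\mathcal D_k^\star\ge v$.

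Since $Y_1=-\sum_{e>1}Y_e$, Cauchy–Schwarz gives $\|Y_1\|_{\mathrm F}^2\le(E-1)(2Ev-\|Y_1\|_{\mathrm F}^2)$. Thus $\|Y_1\|_{\mathrm F}^2\le2(E-1)v$, and $\mathcal D_k(\Pi_k^{(1)})\le Ev\le E\mathcal D_k^\star$.

For $E\ge2$, the lower bound is (5) with $\varepsilon=0$, $j=1$, $D=E$ and $\delta\to0$. The case $E=1$ is trivial. ∎

### B.4 Proof of the lower bound in Theorem 3.1(ii)

We show that, for all positive integers $S$ and $D$,

$$\kappa(SD,p)\ge SD/12\qquad\text{whenever }p\ge(4SD)^S6^D.\tag{6}$$

We may assume $SD>12$. Suppose, for a contradiction, that every instance in $\mathbb R^p$ with $SD$ domains has an invariant flag that is $\kappa$-optimal for $\kappa=SD/12$.

**Step 1: the instance.** Take a rooted tree with levels $1,\dots,S$, in which every non-leaf has $4SD$ children. Order the leaves from left to right. Give each node $\nu$ a block of $D$ coordinates $x_{\nu,1},\dots,x_{\nu,D}$, and let $\mathbb R^h$ be the orthogonal sum of all blocks.

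For a leaf $\ell$, let $\mathcal F_\ell$ be the sum of the blocks of those nodes whose leaves all strictly precede $\ell$. Put $j(\ell)=\dim\mathcal F_\ell+1$. Domains are indexed by pairs $(s,a)$ with $1\le s\le S$ and $1\le a\le D$. Define

$$\operatorname{Im}U^{(s,a)}_{j(\ell)}=\mathcal F_\ell\oplus\operatorname{span}(x_{\nu,a}),$$

where $\nu$ is the node at level $s$ on the path from the root to $\ell$.

These spaces increase strictly with $\ell$. Indeed, a node on the path to $\ell$ either lies on the path to a later leaf $\ell'$, or has its block in $\mathcal F_{\ell'}$. Complete them to flags in any way.

The matrix $B_{j(\ell)}$ acts as $1$ on $\mathcal F_\ell$, as $b=1/(SD)$ on the blocks along the path to $\ell$, and as $0$ on all other blocks.

**Step 2: the tests.** For a node $\nu$, let $j(\nu)=j(\ell)$, where $\ell$ is the last leaf of its subtree. Use the tests $(j(\nu),\theta)$, with $\theta$ ranging over a $\frac12$-net of the unit sphere in the block of $\nu$. Such a net can be chosen with at most $5^D$ points. The total dimension is at most $(4SD)^S(D+5^D)\le p$, and repeating tests makes it exactly $p$.

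Apply Lemma B.4 with $J=\{(j,j):j\le h\}$. It gives a flag $N$ on $\mathbb R^h$ with $\operatorname{Im}N_j\subseteq\operatorname{Im}B_j$ for all $j$. An operator norm is at most twice the maximum over a $\frac12$-net, and $4\kappa b=1/3$. Writing $\Pi_\nu$ for the projector onto the block of $\nu$, we get

$$\|\Pi_\nu z\|^2\le\tfrac13\|z\|^2\qquad\text{for all }z\in\operatorname{Im}N_{j(\nu)}.\tag{7}$$

**Step 3: moving mass towards the root.** We claim that each node $\nu$ has a nonzero vector $z_\nu\in\operatorname{Im}N_{j(\nu)}$ with two properties:

- It is supported on the blocks of $\nu$, its ancestors and its descendants.
- At most one third of its squared norm lies on strict descendants of $\nu$.

By (7), at least one third of its squared norm then lies on strict ancestors of $\nu$. This is impossible at the root, so the claim proves (6).

For a leaf $\ell$, choose a nonzero $z_\ell\in\operatorname{Im}N_{j(\ell)}\cap\mathcal F_\ell^\perp$, which exists by counting dimensions. It belongs to $\operatorname{Im}B_{j(\ell)}$, so it is supported on the path to $\ell$.

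Now suppose that the claim holds for all children $c$ of $\nu$. Write $z_c=u_c+w_c$, where $u_c$ is the part on strict ancestors of $c$. Rescale so that $\|u_c\|=1$, which gives $\|w_c\|^2\le2$.

The $4SD$ unit vectors $u_c$ lie in a common space of dimension at most $SD$. The matrix they form therefore has squared operator norm at least $4$. Choose a unit vector $\alpha$ with $\|\sum_c\alpha_cu_c\|^2\ge4$. The $w_c$ have disjoint supports, so $\|\sum_c\alpha_cw_c\|^2\le2$. Since $j(c)\le j(\nu)$, the vector $z_\nu=\sum_c\alpha_cz_c$ has the required properties.

**Step 4: choosing the parameters.** For large $p$, put
$$D_0=\Big\lfloor\frac{\log p}4\Big\rfloor,\qquad S_0=\Big\lfloor\frac{\log p}{4\log\log p}\Big\rfloor.$$
Both $6^{D_0}$ and $(4S_0D_0)^{S_0}$ are at most $\sqrt p$. Take $D=\min\{E,D_0\}$ and $S=\min\{S_0,\lfloor E/D\rfloor\}$. Then $\frac12\min\{E,S_0D_0\}\le SD\le E$, and (6) gives the bound. For bounded $p$, it follows from $\kappa(E,p)\ge1$. ∎

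### B.5 Proof of the upper bound in Theorem 3.1(ii)

By part (i), only the bound $C\log^2p$ remains. Put

$$L=\lceil\log_2p\rceil+3,\qquad K=10^8,\qquad\gamma=\frac1{150L^2},\qquad\delta=\frac1{KL^2},\qquad v_j=\operatorname{Tr}\big(B_j(I-B_j)\big).$$

Below, $C_0,C_1,\dots$ are universal constants. We construct matrices $0=Y_0\preceq\cdots\preceq Y_p$ such that, for all $j\ge1$,

$$\operatorname{Im}Y_j=\operatorname{Im}B_j,\qquad\lambda_j(Y_j)\ge1,\qquad\operatorname{Tr}\big(Y_j(I-B_j)\big)\le C_0L^2v_j.\tag{8}$$

This suffices. By Lemma B.1, Algorithm 1 with input $(Y_j)$ and $\tau=1$ returns a flag with $N_j\preceq Y_j$. This flag is invariant by (2). By (1), we have $v_j\le2d_j^\star$ and hence $d_j(N_j)\le2C_0L^2d_j^\star$.

We use one probabilistic fact. Let $g$ be a centered Gaussian vector whose covariance has operator norm at most $\sigma^2$, and let $f\ge0$ be $1$-Lipschitz. Then $\operatorname{Var}f(g)\le\sigma^2$ and $\mathbb P(|f(g)-\mathbb Ef(g)|>\sigma s)\le2e^{-s^2/2}$ [13, Thms. 3.20 and 5.6]. As $L\ge4$, it follows that, with probability at least $1-2e^{-L}$,

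$$\big|f(g)-(\mathbb Ef(g)^2)^{1/2}\big|\le2\sigma\sqrt L.\tag{9}$$

**Step 1: deterministic pruning.** The matrices $\Phi_j=\delta(B_j+\delta I)^{-1}$ decrease with $j$ and satisfy $0\preceq\Phi_j\preceq I$. They give weight to directions on which $B_j$ is small.

Consider the dyadic intervals $J=\{(a-1)2^s+1,\dots,a2^s\}$ contained in $\{1,\dots,p\}$. Each index lies in at most $L$ of them. Each prefix $\{1,\dots,j\}$ has a partition $\mathcal J_j$ into at most $L$ of them. Put $U_J^{(e)}=U^{(e)}_{\max J}-U^{(e)}_{\min J-1}$.

For each $J$, we maintain projectors $Z_J^{(e)}$, initially equal to $U_J^{(e)}$, with average $\overline Z_J$. To *prune at time $j$*, diagonalize the compression of $\Phi_j$ to each $\operatorname{Im}Z_J^{(e)}$, and remove the eigenvectors with eigenvalue at most $\gamma$. The resulting tuple is a *version* of $J$. Its *weight* is $\mu=\operatorname{Tr}(\overline Z_J\Phi_j)$, evaluated at this time. The version is *active* if $\mu\ge1/(16L)$.

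Prune first at time $\max J$. At each later time $j\le p$, prune again if the current version is active and $\operatorname{Tr}(\overline Z_J\Phi_j)<\mu/2$.

The weights start at no more than $p$ and more than halve at each further pruning. So $J$ has at most $3L$ versions, and the sum of $1/\mu$ over its active versions is at most $32L$. After any pruning at time $j$, the current version satisfies

$$\operatorname{Tr}\overline Z_J\le\mu/\gamma,\qquad\operatorname{Tr}(\overline Z_J\Phi_j)\le\mu,\qquad\text{and, if it is active,}\quad\operatorname{Tr}(\overline Z_J\Phi_j)\ge\mu/2.\tag{10}$$

**Step 2: sampling.** For every active version of every $J$, draw $\lceil K\mu\rceil$ vectors from $\mathcal N(0,\overline Z_J/\mu)$, all independently. Let $X_j=\sum gg^\top$, where the sum runs over the vectors of all active versions of all intervals $J\subseteq\{1,\dots,j\}$.

The matrices $X_j$ increase with $j$. Each vector in the sum has covariance at most $16LB_j$, so $\operatorname{Im}X_j\subseteq\operatorname{Im}B_j$ almost surely. By Step 1,
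$$\mathbb EX_j\preceq L(3KL+32L)B_j .$$

Apply (9) to the Euclidean norm of the stacked vectors $(I-B_j)^{1/2}g$, with $\sigma^2=16Lv_j$. With probability at least $1-2e^{-L}$,

$$\operatorname{Tr}\big(X_j(I-B_j)\big)\le C_1L^2v_j.\tag{11}$$

We take $Y_j=C_2L^2B_j+400X_j$, where $C_2\ge K$ is fixed in Step 6. It remains to prove $\lambda_j(Y_j)\ge1$. This is immediate if $\lambda_j(B_j)>\delta$, so fix a $j$ with $\lambda_j(B_j)\le\delta$.

**Step 3: pruning retains mass where $B_j$ is small.** Let $Q_0$, $Q_{\mathrm m}$ and $Q_1$ be the spectral projectors of $B_j$ for $[0,\delta]$, $(\delta,\frac12)$ and $[\frac12,1]$. Put $q=j-\operatorname{rank}Q_1$. Then $q>\operatorname{rank}Q_{\mathrm m}$, and

$$\operatorname{Tr}(B_jQ_{\mathrm m})\le q/2,\qquad\tfrac12Q_0\preceq\Phi_j\preceq Q_0+Q_{\mathrm m}+2\delta I.\tag{12}$$

From now on, consider only the intervals $J\in\mathcal J_j$ and their versions at time $j$, with weights $\mu_J$. Put $Z^{(e)}=\sum_JZ_J^{(e)}$ and $G^{(e)}=U_j^{(e)}-Z^{(e)}$.

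The projector $G^{(e)}$ is a sum of at most $3L^2$ projectors $G'$, each removed in one pruning at a time at most $j$. Since $\Phi$ decreases, each satisfies
$$\|Q_0G'Q_0\|_{\mathrm{op}}=\|G'Q_0G'\|_{\mathrm{op}}\le2\|G'\Phi_jG'\|_{\mathrm{op}}\le2\gamma.$$
Hence $\|Q_0G^{(e)}\|_{\mathrm{op}}^2\le6L^2\gamma=1/25$.

By counting dimensions, there is a rank-$q$ projector $R^{(e)}$ with image in $\operatorname{Im}U_j^{(e)}\cap\ker Q_1$. It satisfies

$$\operatorname{avg}_e\|Q_0R^{(e)}\|_{\mathrm F}^2\ge q-\operatorname{Tr}(B_jQ_{\mathrm m})\ge\frac q2,\qquad\|Q_0R^{(e)}\|_{\mathrm F}\le\|Q_0Z^{(e)}\|_{\mathrm F}+\frac{\sqrt q}5.$$

The second bound uses $R^{(e)}=(Z^{(e)}+G^{(e)})R^{(e)}$. With $t_J=\operatorname{Tr}(\overline Z_JQ_0)$, Minkowski's inequality gives

$$\sum_Jt_J=\operatorname{avg}_e\|Q_0Z^{(e)}\|_{\mathrm F}^2\ge\Big(\frac1{\sqrt2}-\frac15\Big)^2q\ge\frac q4 .$$

**Step 4: many samples see this mass.** By (10) and (12), $t_J\le2\mu_J$. The inactive versions therefore contribute at most $1/8\le q/8$ to the last sum.

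Let $t$ and $\mu$ be the sums of $t_J$ and $\mu_J$ over the active versions. Then $t\ge q/8$. Using (10) and (12) again,

$$\frac\mu2\le t+\frac q2+\frac{2\delta\mu}\gamma\le5t+\frac\mu4,\qquad\text{so}\qquad\mu\le20t.$$

The active versions with $t_J\ge\mu_J/40$ thus contribute at least $t/2\ge q/16$ to $t$. Their weights sum to at least $q/32$, so at least $Kq/32$ vectors were drawn from them.

Select $n=Kq/50$ of these vectors, without looking at their values, as the columns of a matrix $\Gamma$. Then $\Gamma\Gamma^\top\preceq X_j$. Let $\Omega_i$ be the covariance of column $i$, and put $\Omega_i^0=Q_0\Omega_iQ_0$. We have

$$\operatorname{Tr}\Omega_i\le\frac1\gamma,\qquad\|\Omega_i\|_{\mathrm{op}}\le16L,\qquad\frac1{40}\le\operatorname{Tr}\Omega_i^0\le2,\qquad\|\Omega_i^0\|_{\mathrm{op}}\le16L\delta.$$

Since the intervals in $\mathcal J_j$ are disjoint, we also have $\sum_i\Omega_i\preceq(K+16L)B_j$. Hence $\sum_i\Omega_i^0\preceq(K+16L)\delta I\preceq I$.

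**Step 5: a well-conditioned part of the sample.** Let $\|\cdot\|_{S_4}$ denote the Schatten $4$-norm, which is $1$-Lipschitz for the Frobenius norm. By independence,

$$\mathbb E\|Q_0\Gamma\|_{S_4}^4\le3\sum_i(\operatorname{Tr}\Omega_i^0)^2+\operatorname{Tr}\Big[\Big(\sum_i\Omega_i^0\Big)^2\Big]\le14n.$$

Apply (9) to $\|\Gamma\|_{\mathrm F}$, $\|Q_0\Gamma\|_{\mathrm F}$ and $\|Q_0\Gamma\|_{S_4}$. The deviation term is $8L$ for the first and $8/\sqrt K$ for the other two. With probability at least $1-6e^{-L}$,

$$\|\Gamma\|_{\mathrm F}^2\le C_3L^2q,\qquad\|Q_0\Gamma\|_{\mathrm F}^2\ge n/100,\qquad\|Q_0\Gamma\|_{S_4}^4\le16n.\tag{13}$$

On this event, those squared singular values of $Q_0\Gamma$ that are at least $1/200$ sum to at least $n/200$. By Cauchy–Schwarz, there are at least $n/640000\ge2q$ of them. At most $q$ squared singular values of $\Gamma$ exceed $C_3L^2$. Intersecting the corresponding right singular subspaces gives a $q$-dimensional space $\mathcal A\subseteq\mathbb R^n$ with

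$$\|Q_0\Gamma a\|^2\ge\|a\|^2/200,\qquad\|\Gamma a\|^2\le C_3L^2\|a\|^2\qquad(a\in\mathcal A).$$

**Step 6: conclusion.** The space $V=\operatorname{Im}Q_1\oplus(I-Q_1)\Gamma\mathcal A$ has dimension $j$. Write a unit vector $v\in V$ as $Q_1v+(I-Q_1)\Gamma a$ with $a\in\mathcal A$. Since $Q_0v=Q_0\Gamma a$, we have $\|a\|^2\le200$.

The vector $v-\Gamma a$ lies in $\operatorname{Im}Q_1$, where all eigenvalues of $B_j$ are at least $\frac12$. So it equals $B_j^{1/2}u$ for some $u$ with $\|u\|^2\le2\|v-\Gamma a\|^2\le C_4L^2$. For every $x\in\mathbb R^p$, it follows that

$$\langle x,v\rangle^2\le2C_4L^2\,x^\top B_jx+400\,x^\top X_jx .$$

Set $C_2=\max\{K,2C_4\}$. Maximizing over $v$ gives $\Pi_V\preceq Y_j$, and hence $\lambda_j(Y_j)\ge1$.

The probability that (11) or (13) fails for some $j$ is at most $8pe^{-L}<1$. Thus (8) holds for some realization of the samples. ∎

### B.6 Proof of Theorem 4.1

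For $\lambda=0$, use the PCA flag of $\overline\Sigma$. For $\lambda>0$, run Algorithm 1 as in §5. Then

$$\frac{\mathcal R_k^\lambda(P_k)}{2E\lambda}=\operatorname{Tr}\big(M_k(I-P_k)\big)+\operatorname{Tr}\big((\Psi-\Psi')(I-P_k)\big).\tag{14}$$

The minimum of $\mathcal R_k^\lambda/(2E\lambda)$ is $T_k=\sum_{i>k}\lambda_i(\Psi+\overline\Pi_k)$. We have $\overline\Pi_k\preceq M_k\preceq(1+\tau)I$, so Proposition B.3 applies with $\beta=1+\tau$. Also, $M_k\preceq\Psi+\overline\Pi_k$ gives $\sum_{i>k}\lambda_i(M_k)\le T_k$.

By the choice of basis in round $0$, the last term in (14) equals $\sum_{i>k}\max\{\lambda_i(\Psi)-\tau,0\}$.

*Case 1: $k\ge r_0$.* The last term vanishes, so (14) is at most
$$\frac{1+\tau}{\tau(1-\tau)}\,T_k=(3+2\sqrt2)\,T_k .$$

*Case 2: $k<r_0$.* The last term is at most $T_k$, and $r_k\ge r_0>k$. So (14) is at most
$$\Big(\frac{1+\tau}\tau+1\Big)T_k=(3+\sqrt2)\,T_k.\qquad∎$$
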